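# How Often Does a Privacy Odometer Fail?

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy odometer bounds privacy loss at all times simultaneously, even when privacy parameters are chosen adaptively. Whitehouse, Ramdas, Rogers and Wu constructed three odometers from the intrinsic time $\sum_{m\le n}\epsilon_m^2$. They assumed probabilistic differential privacy and conjectured that approximate differential privacy would not suffice. We ask for the actual worst-case failure probability, under approximate differential privacy, of an arbitrary function $u$ of intrinsic time. If $\sum_n\delta_n\le\delta$, the answer is asymptotically the failure probability under pure privacy plus $\delta/(1-e^{-\inf u})$, capped at one. This holds uniformly in $u$ and $\delta$. The pure term is within universal constants of an explicit integral and of a Brownian crossing probability, whatever the shape of $u$. The conjecture follows, together with a sharp threshold at which the mixture odometer stops being valid. We also give an explicit way to make any odometer valid under approximate differential privacy.

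## 1 Introduction

An algorithm $A$ is $(\epsilon,\delta)$-*differentially private* (DP) if, for all neighboring datasets $x,x'$ and all events $G$,
$$\mathbb P(A(x)\in G)\le e^\epsilon\,\mathbb P(A(x')\in G)+\delta .$$
In *fully adaptive composition*, an analyst uses past outputs to choose both the next algorithm and its parameters $(\epsilon_n,\delta_n)$. A *privacy odometer* (Rogers et al., 2016) displays a number after every round. It fails if the privacy loss, the log-likelihood ratio of the transcript, ever exceeds the display.

Whitehouse et al. (2023) give odometers that display $u(V_n)$, where $V_n=\sum_{m\le n}\epsilon_m^2$, until $\sum_{m\le n}\delta_m$ exceeds a budget $\delta''$. These fail with probability at most $\delta'+\delta''$, where $\delta'$ is built into $u$. Each round, however, must be *probabilistically* DP (pDP): its loss must lie in $[-\epsilon_n,\epsilon_n]$ except with probability $\delta_n$.

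Ordinary DP allows more. A round may overshoot $\epsilon_n$ by a small amount $r$ with probability about $\delta_n/r$. An analyst can make one large overshoot, accumulate many small ones, or wait until the loss is close to the display and then push it across. We ask how often the best strategy succeeds against a given curve $u$. We show that one simple strategy is asymptotically the best use of the $\delta$ budget against every curve.

### 1.1 Related Work

**Privacy filters and odometers:** Rogers et al. (2016) introduced both objects. Whitehouse et al. (2023) removed the pDP assumption for filters and conjectured that it cannot be removed from their odometers. The available workaround converts each round to pDP (Kasiviswanathan and Smith, 2014). This multiplies $V_n$ by four and replaces $\delta_n$ by order $\delta_n/\epsilon_n$ when $\epsilon_n$ is small. Other conversions trade these two losses against each other (Guingona et al., 2023).

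Feldman and Zrnic (2021) and Lécuyer (2021) study odometers for Rényi divergence. Regehr et al. (2026) and Tran et al. (2026) study when exact accounting gives a valid filter. Taylor et al. (2026) compare filters and odometers by the information available to them. We know of no earlier determination of an odometer's failure probability under approximate DP.

**Boundary crossing:** The odometers of Whitehouse et al. rest on the linear, mixture and stitched bounds of Howard et al. (2020, 2021). For a single threshold, Pinelis (2006) and Bentkus and Dzindzalieta (2015) compare bounded sums with Gaussians up to a constant factor. We use Pinelis's inequality. Our integral is a nonasymptotic form of the Kolmogorov–Petrovsky test, and our lower bound adapts the second-moment argument of Erdős (1942). The classical test decides whether a regular boundary is crossed infinitely often. We need two-sided estimates that hold uniformly over all boundaries.

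### 1.2 Summary of Contributions

**Informal Theorem.** *Let $u$ be any function of intrinsic time, and suppose $\sum_n\delta_n\le\delta$. When both terms on the right are small,*
$$\text{failure probability under DP}=(1+o(1))\left(\text{failure probability under pure DP}+\frac{\delta}{1-e^{-\inf u}}\right).$$
*The first term is comparable to the probability that Brownian motion with drift $1/2$ crosses $u$.*

**Failure probabilities:** Theorem 1 treats pure DP and Theorem 2 treats approximate DP. The $\epsilon_n$ need no inflation, and the price of $\delta$ is set by the odometer's lowest reading. Corollary 1 proves the conjecture of Whitehouse et al. That part needs only a short counterexample. Most of our work goes into the matching upper bound.

**A repair:** The constants in Theorems 1 and 2 are not optimized. Theorem 3 gives an explicit odometer for approximate DP, with no hidden constants.

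## 2 Background on Privacy Loss and Odometers

Fix neighbors $x,x'$. An *interaction* specifies the conditional laws $P_n,Q_n$ of the $n$th output under $x$ and $x'$, and parameters $\epsilon_n\ge0$ and $\delta_n\in[0,1)$. All four are measurable functions of the earlier outputs. We require $P_n(G)\le e^{\epsilon_n}Q_n(G)+\delta_n$ for all $G$, and the same with $P_n,Q_n$ exchanged. The interaction is *pure* if every $\delta_n=0$.

Output spaces are Polish, and we identify laws with their densities. Probabilities $\mathbb P$ are under $x$, and $(\mathcal F_n)$ is the filtration of the outputs $(Y_n)$. The privacy loss and intrinsic time are
$$L_n=\sum_{m\le n}\log\frac{P_m(Y_m)}{Q_m(Y_m)},\qquad V_n=\sum_{m\le n}\epsilon_m^2 .$$

**Definition 1 (Failure probability).** A *boundary* is a Borel function $u:[0,\infty)\to(0,\infty]$ that is finite somewhere. For $\delta\in[0,1)$, let
$$F(u,\delta)=\sup\ \mathbb P\big(\exists n:L_n>u(V_n)\big),$$
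where the supremum is over interactions with $\sum_n\delta_n\le\delta$ on every path. Write $F(u)=F(u,0)$ and $u_*=\inf u$.

Thus $F(u,\delta)$ is the worst-case failure probability of the odometer that displays $u(V_n)$ within the $\delta$ budget and $\infty$ afterwards.

**Martingales:** In a pure interaction, the $n$th loss has conditional mean at most $\epsilon_n^2/2$ (Bun and Steinke, 2016, Proposition 3.3). Hence $L_n-V_n/2\le M_n$, where $M$ is the centered loss. This is a martingale whose increments lie in predictable intervals of length $2\epsilon_n$. For any such martingale, Hoeffding's lemma makes $e^{\lambda M_n-\lambda^2V_n/2}$ a supermartingale. Ville's inequality then gives
$$\mathbb P(\exists n:M_n\ge y,\ V_n\le w)\le e^{-y^2/(2w)}\qquad(y,w>0).\tag{1}$$

Throughout, $c,C$ are positive universal constants that may change between occurrences, and $\bar\Phi$ is the standard normal tail.

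## 3 Odometers under Pure Differential Privacy

Put $b(v)=u(v)-v/2$. For standard Brownian motion $B$, let
$$W(u)=\mathbb P(\exists v:B_v>b(v)).$$
Define
$$t(y)=\inf\{y/\sqrt v:\ v>0,\ b(v)\le y\},\qquad \psi(t)=\max(1,t)\,e^{-t^2/2},$$
$$K(u)=\int_0^\infty\psi(t(y))\,\frac{dy}{y},$$
with $\inf\emptyset=\infty$ and $\psi(\infty)=0$. The function $\psi$ is decreasing. Informally, $t(y)$ is the number of standard deviations needed to reach height $y$ before the boundary rises above $y$ for good.

**Theorem 1 (Integral test).** *For every boundary $u$,*
$$c\min\{1,K(u)\}\le W(u)\le F(u)\le C\min\{1,K(u)\}.$$

The proof is in Appendix B. Any boundary calibrated for Brownian motion is therefore a pure-DP odometer, up to a constant factor in its failure probability. It may have jumps, or be finite only at a few checkpoints.

The factor cannot be one. For small $\epsilon$, randomized response has loss $\epsilon$ with probability above $1/2$. The corresponding Gaussian loss reaches $\epsilon$ with probability about $\bar\Phi(1)$.

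We will use $b_*=\inf b$ and $t_*=\inf_{v>0}b(v)/\sqrt v$. Since $t(y)\le y/\sqrt v$ for positive $y\ge b(v)$, and $\psi(t)/t\ge e^{-t^2/2}$,
$$K(u)\ge\bar\Phi(t_*).\tag{2}$$
Also $t(y)\ge t_*$ for every $y>0$.

## 4 Odometers under Approximate Differential Privacy

### 4.1 The Failure Probability

Let $\omega(z)=\sqrt{\log(2+\log(1/z))/(2+\log(1/z))}$ for $0<z\le1$, and $\omega(0)=0$.

**Theorem 2 (The price of $\delta$).** *Let $u$ be a boundary, let $0<\delta<1$, and put*
$$p=\min\left\{1,\frac{\delta}{1-e^{-u_*}}\right\},$$
*with $p=1$ if $u_*=0$. Then*
$$p+(1-p)F(u)\ \le\ F(u,\delta)\ \le\ \big(1+C\omega(F(u))\big)\big(F(u)+p\big).$$

The ratio of the two bounds tends to one as $F(u)\to0$, uniformly in $u$ and $\delta$.

We first apply the theorem to the odometers of Whitehouse et al. With $\kappa=\log(1/\delta')$ and tuning parameters $a,\gamma,v_0>0$, their filter, mixture and stitched boundaries are given by
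$$b^F(v)=a+\frac{\kappa v}{2a},\qquad b^M(v)=\sqrt{(v+\gamma)\big(2\kappa+\log(1+v/\gamma)\big)},$$
$$b^S(v)=1.7\sqrt{v\big(\log\log(2v/v_0)+0.72\log(5.2/\delta')\big)}\quad(v\ge v_0),$$
with $b^S=\infty$ below $v_0$. Call such an odometer *valid under DP* if $F(u,\delta'')\le\delta'+\delta''$.

**Corollary 1.** *Let $\delta',\delta''>0$ and $\delta'+\delta''<1$.*

1. *Each of the three odometers has failure probability one under DP when its tuning parameter is small enough.*
2. *If $a<\log(1/\delta')$, the filter odometer is invalid under DP, however small $\delta''$ is.*
3. *Let $\delta'=\delta''\to0$, holding the mixture odometer's initial reading $u_*=\sqrt{2\gamma\kappa}$ fixed. It is eventually valid under DP if $u_*>\log3$, and eventually invalid if $u_*<\log3$.*

*Proof.* For part 1, $u_*$ tends to zero with the tuning parameter, so eventually $p=1$.

For part 2, Brownian motion crosses $a+mv$ with probability $e^{-2am}$, so $F(u)\ge W(u)=\delta'$. Since $1-e^{-a}<1-\delta'$, we get $F(u,\delta'')\ge\delta'+(1-\delta')p>\delta'+\delta''$.

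For part 3, average $e^{\lambda y-\lambda^2v/2}$ over $\lambda\sim N(0,1/\gamma)$. The average equals $1/\delta'$ at $y=\pm b^M(v)$. Along Brownian motion it is a continuous martingale that starts at one and tends to zero, so it exceeds $1/\delta'$ with probability $\delta'$. By symmetry, $W(u)\ge\delta'/2$.

Now integrate only over $\lambda>0$ and evaluate at $(M_n,V_n)$. This supermartingale starts at $1/2$ and is at least $(1-\bar\Phi(\sqrt{2\kappa}))/\delta'$ at a crossing. Hence $F(u)=(\frac12+o(1))\delta'$, and Theorem 2 gives
$$F(u,\delta')=\left(\frac12+\frac1{1-e^{-u_*}}+o(1)\right)\delta'.$$
The limiting coefficient decreases in $u_*$ and equals $2$ at $u_*=\log3$. ∎

### 4.2 A Repair

The next result covers odometers that depend on the entire parameter sequence. It is a time-uniform version of the conversion of Kasiviswanathan and Smith, with one slack shared by all rounds.

**Theorem 3 (Odometers for approximate DP).** *Suppose $U_n=u_n(\epsilon_1,\dots,\epsilon_n)$ satisfies $\mathbb P(\exists n:L_n>U_n)\le\delta'$ in every pure interaction. Let $0<s_1\le s_2\le\cdots$ be predictable. Then every interaction satisfies*
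$$\mathbb P\left(\exists n:\ L_n>U_n+s_n\ \text{ and }\ \sum_{m\le n}\frac{\delta_m}{1-e^{-s_m}}\le\delta''\right)\le\delta'+\delta''.$$

For positive nondecreasing $U_n$, take $s_n=\eta U_n$. The display grows by a factor $1+\eta$, and round $n$ is charged at most $\delta_n(1+1/(\eta U_n))$. The accumulated reading thus replaces $\epsilon_n$ in the denominator. After $n$ equal small rounds, a well-tuned reading exceeds $\epsilon_n$ by a factor of order $\sqrt{n\log(1/\delta')}$.

The charge cannot be reduced in general. Take $U_n=\sum_{m\le n}\epsilon_m$ and $\delta'=0$, and run the single round (6) below with $\ell\downarrow s_1$.

### 4.3 Proofs

We split the loss into a pure part and a nonnegative excess. The underlying decomposition is standard (Kairouz et al., 2015; Bun and Steinke, 2016).

**Lemma 1 (Decomposition).** *Every interaction has an associated pure interaction with the same functions $\epsilon_n$, law $\mathbb P^\circ$ and loss $L^\circ$, and adapted variables $R_n\in[0,\infty]$, with the following properties. Writing $S_n=\sum_{m\le n}R_m$,*
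$$|L_n^\circ-L_{n-1}^\circ|\le\epsilon_n,\qquad L_n\le L_n^\circ+S_n,\qquad \mathbb E(1-e^{-R_n}\mid\mathcal F_{n-1})=\delta_n .$$
*For every stopping time $\sigma$ and every $E\in\mathcal F_\sigma$ contained in $\{\sigma<\infty\}$,*
$$\mathbb E\big[e^{-S_\sigma}\mathbf 1_E\big]\le\mathbb P^\circ(E).\tag{3}$$
*The same inequality holds for the interaction restarted from any history.*

*Proof.* The densities $\min(P_n,e^{\epsilon_n}Q_n)$ and $\min(Q_n,e^{\epsilon_n}P_n)$ have mass at least $1-\delta_n$ and are within a factor $e^{\epsilon_n}$ of each other. Move the heavier one linearly toward their pointwise minimum until the masses agree. Then scale both to mass $1-\delta_n$. This gives $\tilde P_n\le P_n$ and $\tilde Q_n\le Q_n$, still within a factor $e^{\epsilon_n}$ of each other.

Normalize these to obtain the pure interaction, assigning loss zero where both vanish. Set $R_n=\log(P_n/\tilde P_n)(Y_n)$. The first three claims follow directly. For (3), note that $e^{-S_n}$ times the transcript density is $\prod_{m\le n}\tilde P_m$, which is at most the pure transcript density. Sum over the events $\{\sigma=n\}$. ∎

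We will repeatedly use
$$1-e^{-S_n}\le\sum_{m\le n}(1-e^{-R_m}).\tag{4}$$

*Proof of Theorem 3.* Let $\tau$ be the first time the stated event occurs. If $\tau<\infty$, then $L^\circ_\tau>U_\tau$ or $S_\tau>s_\tau$. In either case,
$$1\le e^{-S_\tau}\mathbf 1\{L_\tau^\circ>U_\tau\}+\frac{1-e^{-S_\tau}}{1-e^{-s_\tau}} .$$
On $\{\tau<\infty\}$, the first term has expectation at most $\delta'$ by (3). By (4), the second is at most the sum of $(1-e^{-R_m})/(1-e^{-s_m})$ over the rounds within budget. Being within budget is predictable, so this sum has expectation at most $\delta''$. ∎

Theorem 2 allows no slack. We must therefore control paths on which the pure loss comes close to the boundary and the excess covers the remaining distance. The next lemma says that the probabilities of these two events nearly multiply. Let $g(z)=z\log(e/z)$, with $g(0)=0$. This function increases on $[0,1]$.

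**Lemma 2 (Assisted crossings).** *Suppose $\sum_n\delta_n\le\delta$, and let $\tau=\inf\{n:L_n>u(V_n)\}$. For $0<r\le s<u_*$,*
$$\mathbb P(\tau<\infty,\ r<S_\tau\le s)\le\frac{2e^{2s}\,\delta}{1-e^{-r}}\;g\big(F(u-s)\big).$$

*Proof.* Taking the supremum over pure interactions, define
$$h(\ell,v)=\sup\ \mathbb P\big(\exists n\ge0:\ell+L_n>u(v+V_n)\big).$$
This function is nondecreasing and left-continuous in $\ell$. It is nonincreasing in $v$, since an analyst may declare any $\epsilon$ and output a constant. In particular, it is Borel.

If $X$ is the loss of an $\epsilon$-DP round, then $\mathbb E\,h(\ell+X,v+\epsilon^2)\le h(\ell,v)$. To see this, run the round, round $\ell+X$ down to a grid, and continue nearly optimally for that grid point. Then refine the grid. Randomized response has $X=\epsilon$ with probability at least $1/2$, so
$$h(\ell+\epsilon,v+\epsilon^2)\le2h(\ell,v).\tag{5}$$

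Put $H_m=h(L_m^\circ+s,V_m)$. This is a $\mathbb P^\circ$-supermartingale with $H_0=F(u-s)$. By (5), $H_m\le2H_{m-1}$ on every path.

Let $E=\{\tau<\infty,\ S_\tau\le s\}$. On $E$ we have $L^\circ_\tau+s>u(V_\tau)$. Applying (3) from time $m$ gives
$$\mathbb P(E,\ \tau\ge m\mid\mathcal F_m)\le e^sH_m\mathbf 1\{S_m\le s\}\le2e^sH_{m-1}\mathbf 1\{S_{m-1}\le s\}.$$
The right side is $\mathcal F_{m-1}$-measurable. Using (4), we obtain
$$\begin{aligned}(1-e^{-r})\,\mathbb P(E,\ S_\tau>r)&\le\sum_m\mathbb E\big[(1-e^{-R_m})\mathbf 1\{E,\ \tau\ge m\}\big]\\&\le2e^s\,\mathbb E\sum_m\delta_mH_{m-1}\mathbf 1\{S_{m-1}\le s\}\\&\le2e^s\delta\ \mathbb E\sup_mH_m\mathbf 1\{S_m\le s\}.\end{aligned}$$
By (3) and Ville's inequality, the supremum exceeds $z$ with probability at most $e^s\min(1,H_0/z)$. Integrating over $0<z<1$ bounds its mean by $e^sg(H_0)$. ∎

We also need to know how the pure failure probability responds to lowering the boundary. The proof is in Appendix C.

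**Lemma 3 (Shifts).** *Suppose $K=K(u)$ is positive and below a small universal constant, and $b_*>0$. Put $\beta=\min(1,b_*)$. For $0<\eta<1$:*

- *(a) $F(u-b_*/32)\le CK^{3/4}$.*
- *(b) $F(u-(1-\eta)b_*)\le CK^{3/4}+C\psi(\eta t_*)\log(31/\eta)$.*
- *(c) $F(u-\beta K^{1/4})\le(1+CK^{1/16})F(u)$.*

*Proof of Theorem 2.* **Lower bound.** Choose $v$ and a finite $\ell>u(v)$, and put $q=\min\{1,\delta/(1-e^{-\ell})\}$. The pair
$$P_1=(q,\ 1-q,\ 0),\qquad Q_1=\big(qe^{-\ell},\ 1-q,\ q(1-e^{-\ell})\big)\tag{6}$$
is $(0,\delta)$-DP. On the first outcome the loss is $\ell$. The analyst then declares $\epsilon_2=\sqrt v$ and outputs a constant, and the odometer fails. On the second outcome both loss and intrinsic time are zero, and the analyst runs a nearly optimal pure interaction. Let $\ell\downarrow u_*$.

**Upper bound.** The claim is trivial if $p=1$. After enlarging $C$, it is also trivial if $F(u)$ exceeds a fixed constant. By Theorem 1, we may thus assume that $K=K(u)$ is small and comparable to $F(u)$.

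Let $\tau$ be the crossing time. By (4) and Markov's inequality,
$$\mathbb P(\tau<\infty,\ S_\tau>s)\le\frac{\delta}{1-e^{-s}}.\tag{7}$$
If $K=0$, then $u(v)=\infty$ for all $v>0$ by (2). A crossing then forces $L^\circ_\tau=0$, and (7) with $s=u_*$ finishes the proof.

Otherwise put $\Lambda=\log(1/K)$. By (2), $t_*\ge\sqrt\Lambda$. Hence $v\le b(v)^2/\Lambda$ and
$$0\le b_*\le u_*\le b_*+b_*^2/(2\Lambda).$$
Since $p<1$, this forces $b_*>0$. Using $b_*^2/2\le e^{b_*}-1$, it also gives $1-e^{-u_*}\le(1+1/\Lambda)(1-e^{-b_*})$. Therefore
$$\frac\delta\beta\le\frac{\delta}{1-e^{-b_*}}\le(1+1/\Lambda)\,p.\tag{8}$$

Set $\eta=4\sqrt{(\log\Lambda)/\Lambda}$ and
$$r_0=\beta K^{1/4},\qquad r_1=\beta/32,\qquad r_2=\min\{(1-\eta)b_*,\ \log(1/\eta)\}.$$
For small $K$ we have $r_0<r_1<r_2<u_*$. Split $\{\tau<\infty\}$ into four cases.

- **$S_\tau\le r_0$.** By (3) and Lemma 3(c), the probability is at most $e^{r_0}F(u-r_0)\le(1+CK^{1/16})F(u)$.
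- **$r_0<S_\tau\le r_1$.** By Lemma 2, Lemma 3(a) and (8), it is at most $C\Lambda K^{3/4}\delta/r_0\le C\Lambda K^{1/2}p$.
- **$r_1<S_\tau\le r_2$.** Since $\eta t_*\ge4\sqrt{\log\Lambda}$, Lemma 3(b) gives $F(u-r_2)\le C\Lambda^{-7}$. Also $e^{2r_2}\le\Lambda$. By Lemma 2 and (8), the probability is at most $C\Lambda^{-5}p$.
- **$S_\tau>r_2$.** Concavity gives $1-e^{-r_2}\ge(1-\eta)(1-e^{-b_*})$. By (7) and (8), the probability is at most $(1+C\eta)p$.

The total is at most $(1+C\eta)(F(u)+p)$, and $\eta\le C\omega(F(u))$. ∎

### 4.4 The Formula Fails for Approximate zCDP

Whitehouse et al. obtain their filter by treating an $(\epsilon,\delta)$-DP round as $\delta$-approximate $\frac12\epsilon^2$-zCDP. That relaxation loses (5), and Theorem 2 is false under it.

Let $t\to\infty$ and $w=t^{-2}$. Set $u(w)=1+w/2$ and $u=\infty$ elsewhere, so that $F(u)=O(\bar\Phi(t))$. Let $P^\circ,Q^\circ$ be the Gaussian pair whose loss has law $N(w/2,w)$. With $s=2t^{-2}\log t$, let $E$ be the event that this loss exceeds $u(w)-s$. Then $P^\circ(E)\sim t^2\bar\Phi(t)$. Put $\delta=(e^s-1)P^\circ(E)$ and
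$$P=(1-\delta)P^\circ+\delta P^\circ(\cdot\mid E),\qquad Q=(1-\delta)Q^\circ+\delta Q^\bot,$$
where $Q^\bot$ is a point mass on a new symbol.

This pair is $\delta$-approximate $\frac w2$-zCDP, and its loss exceeds $u(w)$ throughout $E$. The odometer thus fails with probability at least $(1-o(1))t^2\bar\Phi(t)$, whereas $F(u)+p=O(\bar\Phi(t)\log t)$.

## 5 Future Directions

Theorem 1 determines the pure term only up to constants, and we do not know the largest possible ratio $F(u)/W(u)$. The error rate in Theorem 2 is probably improvable. It also remains open whether an integral test exists for odometers that read the entire parameter sequence.

## References

- V. Bentkus and D. Dzindzalieta. A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli*, 2015.
- M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*, 2016.
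- P. Erdős. On the law of the iterated logarithm. *Annals of Mathematics*, 1942.
- V. Feldman and T. Zrnic. Individual privacy accounting via a Rényi filter. *NeurIPS*, 2021.
- V. Guingona et al. Comparing approximate and probabilistic differential privacy parameters. *Information Processing Letters*, 2023.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 2020.
- S. Howard, A. Ramdas, J. McAuliffe and J. Sekhon. Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics*, 2021.
- P. Kairouz, S. Oh and P. Viswanath. The composition theorem for differential privacy. *ICML*, 2015.
- S. Kasiviswanathan and A. Smith. On the 'semantics' of differential privacy: a Bayesian formulation. *Journal of Privacy and Confidentiality*, 2014.
- M. Lécuyer. Practical privacy filters and odometers with Rényi differential privacy and applications to differentially private deep learning. arXiv:2103.01379, 2021.
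- I. Pinelis. On normal domination of (super)martingales. *Electronic Journal of Probability*, 2006.
- M. Regehr, B. Hu, E. Leeman, P. Manurangsi, P. Tholoniat and M. Lécuyer. Privacy filters are captured by residues. arXiv:2602.15815, 2026.
- R. Rogers, A. Roth, J. Ullman and S. Vadhan. Privacy odometers and filters: pay-as-you-go composition. *NeurIPS*, 2016.
- S. Taylor, P. Vippathalla and J. Coon. An information hierarchy of privacy filters and odometers. arXiv:2611.03130, 2026.
- L. Tran, A. Koskela, O. Räisä and A. Honkela. $f$-Differential privacy filters: validity and approximate solutions. arXiv:2602.06756, 2026.
- J. Whitehouse, A. Ramdas, R. Rogers and Z. S. Wu. Fully adaptive composition in differential privacy. *ICML*, 2023. arXiv:2203.05481.

## Appendix A. A Martingale Inequality

We use the following case of the theorem of Pinelis (2006). If $X$ has mean zero and lies in an interval of length $2\epsilon$, and $Z$ is standard normal, then
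$$\mathbb E(X-z)_+^5\le\mathbb E(\epsilon Z-z)_+^5\qquad\text{for every real }z.$$

**Lemma 4.** *In a pure interaction, for $w>0$ and $t\ge\sqrt2$,*
$$\mathbb P(\exists n:M_n\ge t\sqrt w,\ V_n\le w)\le Ct^{-1}e^{-t^2/2}.$$

*Proof.* Put $a=t-1/t\ge t/2$. Since $V_n$ is predictable, Pinelis's inequality shows that
$$\mathbf 1\{V_n\le w\}\ \mathbb E_Z\big(M_n+\sqrt{(w-V_n)_+}\,Z-a\sqrt w\big)_+^5$$
is a supermartingale. By Jensen's inequality, it is at least $(\sqrt w/t)^5$ when the event occurs. Ville's inequality bounds the probability by
$$t^5\,\mathbb E(Z-a)_+^5\le t^5e^{-a^2/2}\int_0^\infty z^5e^{-az}\,dz\le Ct^{-1}e^{-t^2/2}.\qquad∎$$

## Appendix B. Proof of Theorem 1

### B.1 The bound $F(u)\le CK(u)$

By (2), we may assume $t_*\ge\sqrt6$. No pure interaction crosses at intrinsic time zero. For each $v>0$ with $b(v)<\infty$, set
$$j=\lfloor b(v)^2/v\rfloor-4\ge2,\qquad i=\lfloor j\log b(v)\rfloor,\qquad y_{ij}=e^{i/j},$$
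and call the pair $(i,j)$ *used*. Then $y_{ij}\le b(v)<y_{ij}e^{1/j}$. Since $e^{2/j}\le1+4/j$, we also have $v\le y_{ij}^2/j$.

A crossing at intrinsic time $v$ therefore implies the event $\{\exists n:M_n\ge y_{ij},\ V_n\le y_{ij}^2/j\}$. By Lemma 4, its probability is at most
$$Cj^{-1/2}e^{-j/2}=C\int_{I_{ij}}\sqrt j\,e^{-j/2}\,\frac{dy}y,\qquad I_{ij}=[y_{ij}e^{1/j},\ y_{ij}e^{2/j}).$$
For $y\in I_{ij}$, we have $t(y)^2\le y^2/v\le e^{4/j}(j+5)\le j+C$. For fixed $j$, the intervals $I_{ij}$ are disjoint. Summing over used pairs gives
$$F(u)\le C\int_0^\infty\sum_{j\ge\max(2,\,t(y)^2-C)}\sqrt j\,e^{-j/2}\,\frac{dy}y\le CK(u).$$

### B.2 The bound $W(u)\le F(u)$

The Brownian crossing event is a union of open subsets of the separable space $C[0,\infty)$. It is thus a countable union, and it suffices to treat finitely many times.

Run independent randomized responses whose parameters tend uniformly to zero and whose intrinsic times include those times. Each loss has mean $\epsilon^2/2+O(\epsilon^4)$ and variance $\epsilon^2+O(\epsilon^4)$. The losses at the chosen times converge jointly in law to $B_v+v/2$. The portmanteau theorem for open sets gives the claim.

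### B.3 The bound $W(u)\ge c\min\{1,K(u)\}$

If $t_*<2$, then $W(u)\ge\bar\Phi(2)$. So assume $t_*\ge2$.

For each rational $y>0$, choose a sequence of times approaching the infimum that defines $t(y)$. Since $t(y)/y$ is monotone, these times determine $t(y)$ for all but countably many $y$. By monotone convergence, we may assume that $b$ is finite only at finitely many positive times $v_k$. Write
$$\xi_k=\log b(v_k),\qquad J_k=b(v_k)^2/v_k\ge4,\qquad p_k=\bar\Phi(\sqrt{J_k}).$$

**Selecting times.** Keep a remaining index $k$ with least $J_k$. Remove from consideration every remaining $l$, including $k$, for which $J_l-J_k\ge J_k|\xi_l-\xi_k|-1$. Repeat until none remain. If $k$ is kept before $l$, then
$$0\le J_l-J_k<J_k|\xi_l-\xi_k|-1.\tag{9}$$
In particular, kept indices satisfy $|\xi_l-\xi_k|>1/\min(J_k,J_l)$.

Whenever $t(e^\xi)$ is finite, its square equals $J_le^{2(\xi-\xi_l)}$ for some $l$ with $\xi_l\le\xi$. If $k$ removed $l$, this is at least
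$$J_l+J_k(\xi-\xi_l)\ge J_k-1+J_k|\xi-\xi_k|.$$
From now on, sums run over kept indices. We obtain
$$K(u)\le\sum_k\frac2{J_k}\int_{J_k-1}^\infty\sqrt z\,e^{-z/2}\,dz\le C\mu,\qquad\text{where }\mu=\sum_kp_k.\tag{10}$$

**Pairs of times.** Let $Z_k=B_{v_k}/\sqrt{v_k}$ and $E_k=\{Z_k>\sqrt{J_k}\}$. Suppose $k$ is kept before $l$, and put $D=|\xi_l-\xi_k|$. By (9), $\log(J_l/J_k)<D$. Since $v_k=e^{2\xi_k}/J_k$, the correlation $r$ of $Z_k$ and $Z_l$ is at most $e^{-D/2}$.

If $rJ_l\le1$, then $r\le1/4$ and the joint density is at most $Ce^{-(1-r)(z^2+z'^2)/2}$. Integration gives $\mathbb P(E_k\cap E_l)\le Cp_kp_l$.

If $rJ_l>1$, then $D<2\log J_l$. Put $a=(1+r)\sqrt{J_l}/(2r)$. On $E_k\cap E_l$, either $Z_k>a$ or $Z_l-rZ_k>(1-r)\sqrt{J_l}/2$. For the first case,
$$\bar\Phi(a)\le p_ke^{-(a^2-J_k)/2}\le p_ke^{-(1-r)J_l/2}.$$
For the second, $Z_l-rZ_k$ is independent of $Z_k$ and has variance at most $2(1-r)$. Hence
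$$\mathbb P(E_k\cap E_l)\le2p_ke^{-(1-r)J_l/16}\le2p_ke^{-J_l\min(D,1)/64}.\tag{11}$$

For fixed $k$, the bounds (11) sum to at most $Cp_k$:

- The indices with $D\le1$ have $J_k\le J_l<2J_k$. Their $\xi_l$ are $1/(2J_k)$-separated, so they contribute a geometric series.
- Among the indices with $D>1$, at most $1+4j\log j$ have $J_l\in[j-1,j)$. Each contributes at most $2p_ke^{-(j-1)/64}$.

Thus $N=\sum_k\mathbf 1_{E_k}$ satisfies $\mathbb EN^2\le C(\mu+\mu^2)$. By Cauchy–Schwarz, $W(u)\ge\mu^2/\mathbb EN^2\ge c\min(1,\mu)$. Now apply (10). ∎

## Appendix C. Proof of Lemma 3

### C.1 Parts (a) and (b)

For $0<s<b_*$, a change of variables gives
$$K(u-s)=\int_{b_*}^\infty\psi\big((1-s/y)\,t(y)\big)\frac{dy}{y-s}.$$
First consider $y\ge\max(b_*,32s)$, and let $T(y)=\sqrt{8\log(y/(b_*K))}$. If $t(y)\le T(y)$, then
$$\psi\big((1-s/y)t(y)\big)\le\psi(t(y))\,e^{T(y)^2s/y}\le CK^{-1/4}\psi(t(y)).$$
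Here we used $s/y\le1/32$ and $(s/y)\log(y/b_*)\le1$. If $t(y)>T(y)$, the left side is at most $Ce^{-T(y)^2/8}=CKb_*/y$. This range of $y$ therefore contributes at most $CK^{3/4}$.

The remaining range $b_*\le y<32s$ is empty when $s=b_*/32$. When $s=(1-\eta)b_*$, it contributes at most $\psi(\eta t_*)\log(31/\eta)$. Applying Theorem 1 to $u-s$ proves both parts.

### C.2 Part (c)

We turn a pure interaction that crosses $u-s$ into one that crosses $u$. The new interaction first gains a little loss. It then recovers the intrinsic time this cost by shrinking later parameters. Put
$$\zeta=K^{1/16},\qquad s=\beta\zeta^4,\qquad\epsilon_0=\beta\zeta^3,\qquad w=\beta^2\zeta^2.$$

**The extra round.** Use two outcomes, with losses $3s$ and $-\epsilon_0$. This round is $\epsilon_0$-DP when $\zeta\le1/3$. The second outcome has probability
$$\frac{1-e^{-3s}}{e^{\epsilon_0}-e^{-3s}}\le3\zeta .$$

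**The later rounds.** Given any pure interaction, define
$$(\epsilon_n')^2=\epsilon_n^2-\zeta^4\big(\min(V_n,w)-\min(V_{n-1},w)\big),\qquad d_n=\epsilon_n-\epsilon_n'.$$
Since $\zeta^4w=\epsilon_0^2$, the new intrinsic time, including the extra round, equals $V_n$ whenever $V_n\ge w$. From $\epsilon_nd_n\le\epsilon_n^2-(\epsilon_n')^2$ we get $d_n\le\zeta^4\epsilon_n$ and
$$\sum_n\epsilon_nd_n\le\epsilon_0^2\le s/2,\qquad\sum_nd_n^2\le\zeta^4\epsilon_0^2=(s\zeta)^2.\tag{12}$$

Every $\epsilon$-DP pair with $\epsilon>0$ can be written as
$$P=\frac{e^\epsilon\nu_++\nu_-}{e^\epsilon+1},\qquad Q=\frac{\nu_++e^\epsilon\nu_-}{e^\epsilon+1},$$
where $\nu_+=(e^\epsilon P-Q)/(e^\epsilon-1)$ and $\nu_-=(e^\epsilon Q-P)/(e^\epsilon-1)$ are probability measures. Keep $\nu_\pm$ and replace $\epsilon_n$ by $\epsilon_n'$ in the weights. This gives an $\epsilon_n'$-DP pair $P_n',Q_n'$, each within a factor $e^{d_n}$ of the original. Leave rounds with $\epsilon_n=0$ unchanged.

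**Comparing losses.** The modified rounds have loss $L_n-G_n-G_n'$, where
$$G_n=\sum_{m\le n}\log\frac{P_m}{P_m'}(Y_m),\qquad G_n'=\sum_{m\le n}\log\frac{Q_m'}{Q_m}(Y_m).$$
Both processes have increments in $[-d_n,d_n]$. Under $P_n$, the increment of $G$ has mean at most $d_n^2/2\le\epsilon_nd_n$. The increment of $G'$ has nonpositive mean under $Q_n$. The total variation distance between $P_n$ and $Q_n$ is at most $\epsilon_n/2$, so its mean under $P_n$ is also at most $\epsilon_nd_n$.

By (12) and (1), each process ever exceeds $s$ with probability at most $e^{-1/(8\zeta^2)}$. Since $b_*-s\ge\beta/2$, inequality (1) gives the same bound for crossing $u-s$ before intrinsic time $w$.

Let $\tau$ be the first crossing of $u-s$, and consider the event
$$\{\tau<\infty,\ V_\tau\ge w,\ G_\tau\le s,\ G'_\tau\le s\}.$$
On this event, the modified transcript through $\tau$ has density at least $e^{-s}$ relative to the original. If the extra round gained $3s$, the new interaction crosses $u$. Taking the supremum over interactions,
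$$F(u)\ge(1-3\zeta)\,e^{-s}\big(F(u-s)-3e^{-1/(8\zeta^2)}\big).$$
Theorem 1 gives $F(u)\ge c\zeta^{16}$, so $e^{-1/(8\zeta^2)}\le C\zeta F(u)$. Rearranging yields $F(u-s)\le(1+C\zeta)F(u)$. ∎
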